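\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\data}{\mathfrak{D}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Partition Consistency\\ for Bayesian Spatial Spanning Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spanning tree priors allow a Bayesian regression model to divide a spatial domain into an unknown number of contiguous regions. Huang and Sang proved that the posterior of their model, Spat-RPM, recovers the number of regions, which may diverge, and contracts around the true partition. We give a short, self-contained proof of this theorem. After elementary estimates on the grid blocks, the argument is deterministic. One least squares inequality bounds the likelihood of all partitions at once, and one edge exchange bounds the prior mass of a single partition. No union bound over partitions is needed, and partitions are never counted. The proof requires less of the hyperparameters and removes a logarithmic factor from the contraction rate. It also yields the rates for the coefficients and for prediction.
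\end{abstract}

\section{Introduction}

Spatially clustered regression describes a relationship between covariates and a response that changes abruptly from one region to the next. One observes $\data=\{s_i,x(s_i),y(s_i)\}_{i=1}^n$, where $s_i$ is a location in a planar domain $\D$, $x(s_i)\in\mathbb R^d$ is a covariate and $y(s_i)$ is a response. The regression coefficient is constant on each of $k_0$ sub-domains $\D_{1,0},\dots,\D_{k_0,0}$. Both the sub-domains and their number are to be estimated.

Cutting a random spanning tree gives a convenient prior on contiguous clusters \cite{TAL,LSM}, and clustering consistency for a related spanning forest model is studied in \cite{ZDR}. Huang and Sang \cite{HS} placed the tree on a grid of blocks, obtaining the Spatial Domain Random Partition Model (Spat-RPM). Their main theorem gives consistency for $k_0$ and a contraction rate for the partition under infill asymptotics. Its proof sorts partitions into five classes and compares each partition with an approximation of the truth through their common refinement. It bounds the resulting chi-square variables by union bounds over partitions, and counts partitions again when summing the posterior. It also needs three lemmas on numbers of spanning trees, and the triangle inequality for a distance between partitions.

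Later work has extended this theory to other models. Local feature selection is added in \cite{HPSL}. Bregman losses with fixed $k_0$ are treated in \cite{BS}, which takes over the approximation and counting arguments of \cite{HS}. Adaptation to $k_0$ and a faster rate are obtained in \cite{HPS} for a different, two-level prior. We are not aware of an earlier simplification of the proof in \cite{HS}.

We prove the original theorem by a more direct route. Call a block bad if the coefficient fitted to its cluster is far from the correct one. If a partition has too many clusters, or all blocks of some region are bad, a crude bound on the noise rules it out. Otherwise the estimation error is \emph{constant on each region, apart from the bad blocks}. The noise then enters the likelihood only through $k_0$ sums that do not depend on the partition, plus one term for each bad block, and each such term is smaller than the loss of fit on that block. This bounds the likelihood ratio for all partitions simultaneously. Averaging the bound against the prior finishes the proof. None of the steps listed above is needed.

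Several ingredients are borrowed. The block approximation in Proposition~\ref{P:ref} is the construction of \cite{HS}. Estimates like those of Lemma~\ref{L:event} also appear there, although the two noise estimates are used only for the coefficients. We prove both results in full. Testing a fitted centre against half the minimum separation comes from the analysis of $k$-means in spectral clustering \cite{RCY,LR}. Combining a uniform likelihood ratio bound with a prior mass bound is classical; see \cite{SW}. Relations between cut edges and spanning tree counts, of which Proposition~\ref{P:prior} is a crude instance, are studied in \cite{PT,Tapp}.

Section~\ref{S:model} recalls the prior, Section~\ref{S:main} states the results, and Section~\ref{S:proof} proves them.

\section{Methodology}\label{S:model}

\subsection{Background of graphs and spanning trees}

Divide $\D=[0,1]^2$ into $K^2$ disjoint square blocks of side $1/K$. Let $\G$ be the graph on the blocks in which two blocks are adjacent if they share a side. A partition $\pi=\{\V_1,\dots,\V_k\}$ of the blocks is \emph{contiguous} if every cluster $\V_j$ is connected in $\G$. We write $|\pi|=k$, and $\D_j^*$ for the union of the blocks in $\V_j$. An edge \emph{crosses} $\pi$ if its endpoints are in different clusters. Deleting $k-1$ edges from a spanning tree $\T$ of $\G$ leaves a contiguous partition with $k$ clusters, and we say that $\T$ \emph{induces} it.

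\subsection{A prior model for partitions}

Spat-RPM draws a spanning tree $\T$ from a distribution $\PP(\T)$, for example the uniform one. Independently, it draws $k$ with
\[
\PP(k)\propto\lambda^k/k!,\qquad 1\le k\le K^2 .
\]
It then draws $\pi$ uniformly from the $\binom{K^2-1}{k-1}$ partitions with $k$ clusters that $\T$ induces. The hyperparameters $K$ and $\lambda$ depend on $n$.

\section{Main result}\label{S:main}

\subsection{Linear regression setting}

The data satisfy $y(s_i)=x(s_i)^T\theta_0(s_i)+e_i$, where $\theta_0(s)=\theta_{l,0}$ on $\D_{l,0}$. Given the locations and covariates, the errors $e_i$ are independent $N(0,\sigma_0^2)$.

Given $\pi$, put $G_j=\sum_{s_i\in\D_j^*}x(s_i)x(s_i)^T$. The fitted model has independent coefficients and conditionally independent responses,
\begin{equation}\label{E:model}
\theta_j\sim N(0,\gamma n\sigma^2G_j^{\dagger}),\qquad
y(s_i)\mid\theta_j\sim N\{x(s_i)^T\theta_j,\sigma^2\}\quad(s_i\in\D_j^*),
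\end{equation}
where $\dagger$ denotes the pseudoinverse. The constants $\gamma,\sigma^2>0$ are arbitrary; in particular $\sigma^2$ may differ from $\sigma_0^2$. We write $\theta(s)=\theta_j$ for $s\in\D_j^*$.

\subsection{Notations}

The dimension $d$ is fixed, while $k_0$, the sub-domains and their coefficients may vary with $n$. The positive constants $c,C$ do not depend on $n$ or $\pi$ and may change between occurrences. We write $u_n\ll v_n$ if $u_n/v_n\to0$, and $u_n\asymp v_n$ if $c\le u_n/v_n\le C$. The norm $\|\cdot\|$ is Euclidean, $|\cdot|$ is area or cardinality, and symmetric matrices are compared in the positive semidefinite order.

As in \cite{HS}, which builds on \cite{vD}, the error of a partition is
\begin{equation}\label{E:eps}
\epsilon(\pi)=2-\sum_{j=1}^{k}\max_l|\D_j^*\cap\D_{l,0}|-\sum_{l=1}^{k_0}\max_j|\D_j^*\cap\D_{l,0}| .
\end{equation}
The error $\epsilon_n(\pi)$ on the observed locations is given by the same formula, with the area of each set replaced by the fraction of the $s_i$ that it contains.

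\subsection{Assumptions and main theorems}

\begin{assumption}\label{A:loc}
The locations are i.i.d.\ with a density bounded between $c$ and $C$ on $\D$.
\end{assumption}

\begin{assumption}\label{A:geo}
Uniformly in $l$, we have $|\D_{l,0}|\asymp k_0^{-1}$, and the boundary $\partial\D_{l,0}$ has length $L_l\asymp k_0^{-1/2}$. For $0<\eta<L_l$, this boundary can be covered by at most $CL_l/\eta$ discs of radius $\eta$. Any $s,s'\in\D_{l,0}$ are joined by a path in $\D_{l,0}$ whose distance from $\partial\D_{l,0}$ is at least
$\min\{\dist(s,\partial\D_{l,0}),\dist(s',\partial\D_{l,0}),c\}$.
\end{assumption}

\begin{assumption}\label{A:gap}
We have $\max_l\|\theta_{l,0}\|\le r_n$ and $ck_0^{-1/d}r_n<\min_{l\ne l'}\|\theta_{l,0}-\theta_{l',0}\|<C$. When $k_0=1$, the second condition is read as $r_n\le C$.
\end{assumption}

\begin{assumption}\label{A:cov}
Given the locations, the covariates are independent, $\|x(s_i)\|\le C$, and the conditional mean of $x(s_i)x(s_i)^T$ is at least $cI_d$.
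\end{assumption}

The results involve two sequences,
\[
a_n=nk_0^{1/2}K^{-1}r_n^2,\qquad \rho_n=k_0^{1/2+2/d}K^{-1}.
\]
The first bounds the order of the squared error caused by blocking. The second is the contraction rate.

\begin{assumption}\label{A:hyp}
The hyperparameters satisfy $a_n+K^2\log n\ll\log(\lambda^{-1})\ll nk_0^{-1-2/d}r_n^2$.
\end{assumption}

Let $\pi_0=\{\V_{1,0},\dots,\V_{k_0,0}\}$ be a nonrandom contiguous partition. A block $B\in\V_{l,0}$ is \emph{exceptional} if $B\not\subseteq\D_{l,0}$. We call $\pi_0$ a \emph{reference partition} if it has $O(k_0^{1/2}K)$ exceptional blocks. This is the defining property of the partition $\pi_0^*$ in \cite{HS}.

\begin{proposition}\label{P:ref}
Under Assumptions \ref{A:geo} and \ref{A:hyp}, for large $n$ a reference partition exists. Every reference partition is crossed by $O(k_0^{1/2}K)$ edges and has $|\V_{l,0}|\asymp K^2/k_0$, uniformly in $l$.
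\end{proposition}

\begin{assumption}\label{A:tree}
For some reference partition $\pi_0$, we have $\PP(\T)\le C\exp(Ck_0^{1/2}K\log K)\,\PP(\T')$ for all spanning trees $\T,\T'$ such that $\T'$ induces $\pi_0$.
\end{assumption}

By Proposition~\ref{P:ref}, the uniform tree prior satisfies Assumption~\ref{A:tree}. We fix this $\pi_0$ from now on.

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:loc}--\ref{A:tree} there is a constant $C$ such that, with probability tending to $1$,
\begin{equation}\label{E:main}
\PP\bigl\{|\pi|=k_0,\ \epsilon(\pi)\le Ct\rho_n,\ \epsilon_n(\pi)\le Ct\rho_n\mid\data\bigr\}\ge1-\exp(-ta_n/2)
\end{equation}
simultaneously for all $1\le t\le\log(\lambda^{-1})/(2a_n)$.
\end{theorem}

To compare coefficients, let $\mathcal M(j)$ be an index $l$ that maximizes $|\V_j\cap\V_{l,0}|$. Let $\nu$ be the joint law of a new location and its covariate, subject to the bounds in Assumptions \ref{A:loc} and \ref{A:cov}.

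\begin{theorem}\label{T:coef}
Let Assumptions \ref{A:loc}--\ref{A:tree} hold and let $M_n\to\infty$. With probability tending to $1$, the posterior gives mass $1-o(1)$ to the event that $\mathcal M$ is a bijection onto $\{1,\dots,k_0\}$ and
\begin{gather*}
\frac1k\sum_{j=1}^k\|\theta_j-\theta_{\mathcal M(j),0}\|\le M_nr_n\rho_n,\qquad
\int\|\theta(s)-\theta_0(s)\|^2\,d\nu\le M_nr_n^2\rho_n,\\
\int\{x^T\theta(s)-x^T\theta_0(s)\}^2\,d\nu\le M_nr_n^2\rho_n .
\end{gather*}
\end{theorem}

\begin{corollary}
Theorems 1 and 2 of \cite{HS} hold as stated there. In the first, one may take $c_1=1$ and $c_2=1/2$.
\end{corollary}

\begin{proof}
Each of our assumptions follows from the assumption with the same number in \cite{HS}, where $r_n$ has the same meaning. Their Assumption 5.2 gives, in addition, $\log(\lambda^{-1})\gg a_n\log^{\alpha_2}n$. So $t=\log^{\alpha_0}n$ is allowed in \eqref{E:main} for $0<\alpha_0<\alpha_2$, and this choice gives all three assertions of their Theorem~1. Their Theorem~2 follows from ours on replacing $M_n$ by $M_n\log^{\alpha_0}n$.
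\end{proof}

We shall see that $a_n\to\infty$. The choice $t=1$ therefore removes the factor $\log^{\alpha_0}n$ from the rate. Assumption 5.1 and condition (9) of \cite{HS} are not needed.

\section{Proofs of main results}\label{S:proof}

\subsection{Additional notations and definitions}\label{S:def}

Throughout, $n$ exceeds a threshold that does not depend on the data, on $\pi$ or on $t$. Put
\[
m=n/K^2,\qquad b=k_0^{1/2}K,\qquad \delta=\tfrac12ck_0^{-1/d}r_n,
\]
with $c$ from Assumption~\ref{A:gap}. Distinct true coefficients are then more than $2\delta$ apart, and $\delta\le C\min(1,r_n)$. By definition, $a_n=mbr_n^2\asymp m\delta^2\rho_nK^2$, and the upper bound in Assumption~\ref{A:hyp} is of order $m\delta^2K^2/k_0$. Comparing the two ends of that assumption gives $m\delta^2\gg\log n$ and $k_0\rho_n\to0$. Consequently
\begin{equation}\label{E:orders}
m\gg\log n,\qquad k_0\ll b\le\rho_nK^2\ll K^2/k_0,\qquad b\log n\ll bm\delta^2\le Ca_n .
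\end{equation}

For a partition $\pi$ with $k$ clusters, let $\hat\theta_j$ be the least squares coefficient in $\V_j$, and let $R(\pi)$ be the total residual sum of squares. Define
\[
\Delta_B=\hat\theta_j-\theta_{l,0}\qquad\text{for }B\in\V_j\cap\V_{l,0}.
\]
Call $B$ \emph{good} if $\|\Delta_B\|\le\delta$ and \emph{bad} otherwise. Let $q$ be the number of bad blocks, and let $p$ be the number of sets $\V_{l,0}$ that contain no good block.

No $\hat\theta_j$ is within $\delta$ of two true coefficients. Good blocks from different sets $\V_{l,0}$ therefore lie in different clusters, and so
\begin{equation}\label{E:pigeon}
k\ge k_0-p .
\end{equation}
Call $\pi$ \emph{matched} if $p=0$ and $k=k_0$. In that case the good blocks of each $\V_{l,0}$ occupy exactly one cluster. We number the clusters so that this cluster is $\V_l$.

\subsection{Proof framework}

Let $X_B$ be the design matrix of the observations in block $B$, let $n_B$ be their number, and put $\xi_B=\sum_{s_i\in B}x(s_i)e_i$. The randomness of the data is used only in the following lemma.

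\begin{lemma}\label{L:event}
There are constants $c_0,C$ such that, with $\tau=C(m\log n)^{1/2}$, the following event $\mathcal E_n$ has probability tending to $1$:
\[
n_B\le Cm,\quad X_B^TX_B\ge4c_0mI_d,\quad\|\xi_B\|\le\tau\quad\text{for all }B;\qquad
\sum_{l=1}^{k_0}\Bigl\|\sum_{B\in\V_{l,0}}\xi_B\Bigr\|\le b\tau .
\]
\end{lemma}

Note that $\tau\ll m\delta$. On $\mathcal E_n$ every $G_j$ is invertible. Under \eqref{E:model}, the responses in cluster $j$ are then marginally $N\{0,\sigma^2(I+\gamma nH_j)\}$, where $H_j$ is the least squares projection, of rank $d$. With $\kappa=\gamma n/(1+\gamma n)$, the matrix $I+\gamma nH_j$ has determinant $(1+\gamma n)^d$ and inverse $(1-\kappa)I+\kappa(I-H_j)$. Bayes' formula gives
\begin{equation}\label{E:post}
\frac{\PP(\pi\mid\data)}{\PP(\pi_0\mid\data)}=\frac{w(\pi)}{w(\pi_0)}\exp\{-J(\pi)\},\qquad
J(\pi)=(k-k_0)\Lambda+\frac{\kappa}{2\sigma^2}\{R(\pi)-R(\pi_0)\},
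\end{equation}
where
\[
w(\pi)=\frac{\PP(\pi\mid k)}{k!},\qquad \Lambda=\log(\lambda^{-1})+\frac d2\log(1+\gamma n).
\]
The weights satisfy $\sum_\pi w(\pi)\le\sum_{k\ge1}1/k!<2$. By Assumption~\ref{A:hyp},
\begin{equation}\label{E:Lambda}
a_n+K^2\log n\ll\Lambda\ll m\delta^2K^2/k_0 .
\end{equation}
We need one bound for the likelihood and one for the prior.

\begin{proposition}\label{P:lik}
On $\mathcal E_n$, every unmatched partition has $J(\pi)\ge\Lambda/2$, and every matched partition has $J(\pi)\ge cm\delta^2q-Ca_n$.
\end{proposition}

\begin{proposition}\label{P:prior}
We have $w(\pi_0)\ge\exp(-Cb\log n)$.
\end{proposition}

We first deduce the theorems. The lemma and the three propositions are proved in Sections \ref{S:event}--\ref{S:prior}.

\subsection{Proof of Theorem \ref{T:main}}

Work on $\mathcal E_n$. Sum \eqref{E:post} over the partitions with $J(\pi)\ge ta_n$. By Proposition~\ref{P:prior} and \eqref{E:orders},
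\begin{equation}\label{E:tail}
\PP\{J(\pi)\ge ta_n\mid\data\}\le2\exp(Cb\log n-ta_n)\le\exp(-ta_n/2).
\end{equation}
Now suppose $J(\pi)<ta_n$. Since $ta_n\le\Lambda/2$, Proposition~\ref{P:lik} shows that $\pi$ is matched, so that $|\pi|=k_0$, and that
\begin{equation}\label{E:q}
q\le Cta_n/(m\delta^2)\le Ct\rho_nK^2 .
\end{equation}
A block of $\V_{l,0}$ that is neither bad nor exceptional lies in $\D_l^*\cap\D_{l,0}$. Hence the complement of $\bigcup_l(\D_l^*\cap\D_{l,0})$ is covered by at most $q+Cb\le Ct\rho_nK^2$ blocks. Each block has area $K^{-2}$ and holds a fraction at most $CK^{-2}$ of the locations. Bounding each maximum in \eqref{E:eps} from below by the term with $j=l$ gives $\epsilon(\pi),\epsilon_n(\pi)\le Ct\rho_n$. \qed

\subsection{Proof of Theorem \ref{T:coef}}

Work on $\mathcal E_n$. By \eqref{E:tail} and \eqref{E:q} with $t=1$, it suffices to argue conditionally on a matched $\pi$ with $q\le C\rho_nK^2\ll K^2/k_0$. The sets $\V_l$ and $\V_{l,0}$ differ only in bad blocks. Since $|\V_{l,0}|\asymp K^2/k_0$, we get $\mathcal M(l)=l$, $|\D_l^*|\asymp1/k_0$ and $G_l\ge c(n/k_0)I_d$. The normal equations read
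\[
G_l(\hat\theta_l-\theta_{l,0})=\sum_{B\in\V_l}\xi_B+\sum_{s_i\in\D_l^*}x(s_i)x(s_i)^T\{\theta_0(s_i)-\theta_{l,0}\}.
\]
Take norms and sum over $l$. The first terms contribute at most $(b+2q)\tau$, by comparison with the sums over $\V_{l,0}$. The second terms involve only bad or exceptional blocks and contribute at most $C(b+q)mr_n$. As $\tau\le mr_n$, the total is at most $Cn\rho_nr_n$. Thus $\sum_l\|\hat\theta_l-\theta_{l,0}\|\le Ck_0\rho_nr_n$.

Given $\pi$ and $\data$, conjugacy gives $\theta_l=\kappa\hat\theta_l+Z_l$ with $Z_l\sim N(0,\kappa\sigma^2G_l^{-1})$. Here $1-\kappa\le C/n\le C\rho_n$, and $\EE\|Z_l\|^2\le Ck_0/n\le C\rho_n^2/m\le C\rho_n^2r_n^2$. Put $U=\sum_l\|\theta_l-\theta_{l,0}\|$. Minkowski's inequality yields
\[
\EE(U^2\mid\pi,\data)\le C(k_0\rho_nr_n)^2 .
\]
Inserting $\theta_{l,0}$ between $\theta(s)$ and $\theta_0(s)$ on each $\D_l^*$, we also have
\[
\int_\D\|\theta(s)-\theta_0(s)\|^2\,ds\le CU^2/k_0+Cr_n^2(b+q)/K^2 .
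\]
The right side has conditional mean at most $C(k_0\rho_n+1)\rho_nr_n^2\le C\rho_nr_n^2$. Markov's inequality now gives all three bounds, because the location density and the covariates are bounded. \qed

\subsection{Proof of Lemma \ref{L:event}}\label{S:event}

Each $n_B$ is binomial with mean of order $m$. By Chernoff's bound, $cm\le n_B\le Cm$ except with probability at most $2\exp(-cm)$. Condition on locations for which this holds. For any fixed $\eta>0$, Hoeffding's inequality shows that all entries of $X_B^TX_B/n_B$ are within $\eta$ of their conditional means, except with probability at most $2d^2\exp(-c\eta^2m)$. For small $\eta$, Assumption~\ref{A:cov} then gives $X_B^TX_B\ge4c_0mI_d$. Since $m\gg\log n$ and $K^2\le n$, these bounds hold for all blocks with probability tending to $1$.

Given such a design, the $\xi_B$ are independent centred Gaussian vectors whose coordinates have variance at most $Cm$. If the constant in $\tau$ is large, then $\PP(\|\xi_B\|>\tau)\le n^{-2}$, which we sum over the blocks. Finally, by the Cauchy--Schwarz inequality,
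\[
\EE\sum_l\Bigl\|\sum_{B\in\V_{l,0}}\xi_B\Bigr\|\le C\sum_l(m|\V_{l,0}|)^{1/2}\le C(mk_0K^2)^{1/2}=Cbm^{1/2}\ll b\tau ,
\]
and Markov's inequality applies. \qed

\subsection{Proof of Proposition \ref{P:ref}}

Call a block \emph{inner} if its centre is at distance at least $2/K$ from every $\partial\D_{l,0}$. Since $1/K\ll k_0^{-1/2}$, the boundaries can be covered by $O(b)$ discs of radius $1/K$. So only $O(b)$ blocks are not inner.

A closed block is connected and has diameter less than $2/K$. Therefore
\begin{quote}
$(*)$ a closed block lies in $\D_{l,0}$ if it contains a point of $\D_{l,0}$ at distance at least $2/K$ from $\partial\D_{l,0}$.
\end{quote}
In particular, each inner block lies in one sub-domain, and adjacent inner blocks lie in the same one. Every sub-domain contains an inner block, because the other blocks have total area $O(b/K^2)\ll1/k_0$.

By Assumption~\ref{A:geo}, the centres of two inner blocks of $\D_{l,0}$ are joined by a path in $\D_{l,0}$ that stays at distance at least $2/K$ from $\partial\D_{l,0}$. The blocks whose closures meet this path lie in $\D_{l,0}$ by $(*)$. They are connected in $\G$, since a path through a grid corner meets all the closed blocks at that corner. Thus some connected set of blocks inside $\D_{l,0}$ contains all its inner blocks. Start from these $k_0$ disjoint sets, and repeatedly add an unassigned block to a set adjacent to it. As $\G$ is connected, this ends in a contiguous partition. No inner block is exceptional, so it is a reference partition.

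In any reference partition, a crossing edge has an endpoint that is exceptional or not inner. Degrees are at most $4$, so there are $O(b)$ such edges. Also $|\V_{l,0}|=K^2|\D_{l,0}|+O(b)\asymp K^2/k_0$. \qed

\subsection{Proof of Proposition \ref{P:lik}}

Write the response vector as $y=\mu_0+e$, where $\mu_0$ is the true mean. Let $f$ be the vector of least squares fitted values under $\pi$. Let $f_0$ be the mean vector obtained by using $\theta_{l,0}$ on all blocks of $\V_{l,0}$. Then $R(\pi_0)\le\|y-f_0\|^2$. Moreover $f_0$ and $\mu_0$ agree outside the exceptional blocks, so $\|\mu_0-f_0\|^2\le Cbmr_n^2=Ca_n$.

On block $B$ the vector $f-f_0$ equals $X_B\Delta_B$. Put $Q=\sum_B\|\Delta_B\|^2$, so that $Q\ge\delta^2q$. Then
\begin{align}
R(\pi)-R(\pi_0)&\ge\|y-f\|^2-\|y-f_0\|^2\notag\\
&=\|f-f_0\|^2-2(f-f_0)^T(\mu_0-f_0)-2(f-f_0)^Te\notag\\
&\ge\tfrac12\|f-f_0\|^2-2\|\mu_0-f_0\|^2-2(f-f_0)^Te\notag\\
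&\ge2c_0mQ-Ca_n-2\sum_B\xi_B^T\Delta_B .\label{E:basic}
\end{align}
It remains to bound the last sum.

\medskip\noindent\textbf{Case when $\pi$ is unmatched.}
For every block, $2\xi_B^T\Delta_B\le c_0m\|\Delta_B\|^2+\tau^2/(c_0m)$, and $\tau^2/m\le C\log n$. Hence
\[
J(\pi)\ge(k-k_0)\Lambda+cm\delta^2q-C(a_n+K^2\log n).
\]
Proposition~\ref{P:ref} gives $q\ge cpK^2/k_0$. By \eqref{E:Lambda}, it follows that
\[
J(\pi)\ge(k-k_0+2p)\Lambda-\Lambda/2 .
\]
The integers $k-k_0+p$ and $p$ are nonnegative by \eqref{E:pigeon}, and they are not both zero because $\pi$ is unmatched. Their sum is at least $1$, so $J(\pi)\ge\Lambda/2$.

\medskip\noindent\textbf{Case when $\pi$ is matched.}
All good blocks of $\V_{l,0}$ have the same error $u_l=\hat\theta_l-\theta_{l,0}$. There is at least one such block, so $\|u_l\|\le\delta$. For a bad block $B\in\V_{l,0}$ we therefore have $\|\Delta_B-u_l\|\le2\|\Delta_B\|\le2\|\Delta_B\|^2/\delta$. On $\mathcal E_n$,
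\[
\sum_B\xi_B^T\Delta_B
=\sum_l\Bigl(\sum_{B\in\V_{l,0}}\xi_B\Bigr)^Tu_l+\sum_l\sum_{\text{bad }B\in\V_{l,0}}\xi_B^T(\Delta_B-u_l)
\le b\tau\delta+\frac{2\tau}{\delta}Q .
\]
Since $\tau\ll m\delta$, the right side is at most $Ca_n+c_0mQ/2$. Now \eqref{E:basic} gives $R(\pi)-R(\pi_0)\ge c_0m\delta^2q-Ca_n$. As $k=k_0$, the claim follows. \qed

\subsection{Proof of Proposition \ref{P:prior}}\label{S:prior}

Let $h=O(b)$ be the number of edges that cross $\pi_0$. Given a spanning tree $\T$, delete its crossing edges. Extend the remaining forest to a spanning tree of each connected set $\V_{l,0}$, and join these into a spanning tree $\T'$ of $\G$. Fix one such $\T'$ for each $\T$. It induces $\pi_0$.

At most $h$ edges were deleted and equally many were added, so $\T$ and $\T'$ differ in at most $2h$ edges. Since $\G$ has fewer than $2K^2$ edges, each $\T'$ arises from at most $(2K^2)^{2h}$ trees $\T$. Summing the inequality of Assumption~\ref{A:tree} over $\T$ gives
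\[
1\le C\exp(Cb\log K)\,(2K^2)^{2h}\;\PP(\T\text{ induces }\pi_0).
\]
Finally, $k_0!\binom{K^2-1}{k_0-1}\le K^{2k_0}$, while $k_0\le b$ and $K^2\le n$. Hence
\[
w(\pi_0)=\frac{\PP(\T\text{ induces }\pi_0)}{k_0!\binom{K^2-1}{k_0-1}}\ge\exp(-Cb\log n),
\]
as claimed. \qed

\end{document}
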